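# Sharp Saturation of Shallow ReLU$^k$ Networks with Arbitrary Hidden Parameters on Bounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast shallow ReLU$^k$ networks with prescribed hidden parameters can approximate a fixed target on a bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$. Let $r_k=\frac{d+2k+1}{2}$ and $0\le s<k+\frac12$. For every $f\in\mathcal H^{r_k}(\Omega)$ that is not a polynomial of degree at most $k$, and every set $\Theta$ of $n$ hidden parameters, we prove
$$\inf_{f_n\in L^k(\Theta)}\|f-f_n\|_{\mathcal H^s(\Omega)}\ \ge\ c_f\,n^{-\frac12}h_*^{\,k-s+\frac12}.$$
Here $h_*$ is an averaged separation distance. It dominates both $1/n$ and the antipodal separation distance in the lower bound of Y. Liu, Mao and Xu. The estimate is attained for every polynomial order of $h_*$, and the smoothness assumption cannot be lowered.

For quasi-uniform parameters we obtain matching upper and lower bounds on the same domain, which proves a conjecture of Mao and Xu. We also show that, for targets of Sobolev smoothness above $k+\frac12$, the saturation rate forces interior $\mathcal H^{r_k}$ regularity, with no condition on the output coefficients. The proof constructs functionals that annihilate all neurons exactly, using a function algebra that preserves the range of the Radon transform.

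## 1 Introduction

A linear approximation scheme usually has a limiting order, beyond which additional smoothness of the target does not help. Saturation theory identifies this order, the targets that attain it, and the exceptional targets that exceed it [6]. For shallow networks with fixed hidden parameters, the answers depend on how the parameters are placed.

Let $\sigma_k(t)=t^k$ for $t>0$ and $\sigma_k(t)=0$ otherwise, where $k\in\mathbb N_0$, and write $\widetilde x=(x,1)$. For $\Theta=\{\theta_j\}_{j=1}^n\subset\mathbb S^d$, set
$$L^k(\Theta)=\operatorname{span}\{\sigma_k(\theta_j\cdot\widetilde x):1\le j\le n\},\qquad E_s(f,\Theta)=\inf_{f_n\in L^k(\Theta)}\|f-f_n\|_{\mathcal H^s(\Omega)} .$$
The critical smoothness is $r_k=\frac{d+2k+1}{2}$. Let $h$ be the fill distance and $\underline h$ the antipodal separation distance of $\Theta$. For $\Omega'\Subset\Omega$, Y. Liu, Mao and Xu [12, Theorems 4.2 and 4.4] proved
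$$
\begin{aligned}
\inf_{f_n\in L^k(\Theta)}\|f-f_n\|_{\mathcal L^2(\Omega')}&\lesssim h^{r_k}\|f\|_{\mathcal H^{r_k}(\Omega)},\\
\inf_{f_n\in L^k(\Theta)}\|f-f_n\|_{\mathcal L^2(\Omega)}&\gtrsim n^{-\frac12}\underline h^{\,k+\frac12}\|f\|_{\mathcal L^2(\Omega')} .
\end{aligned}\tag{1.1}
$$
The lower bound requires $f\in\mathcal H^r(\Omega)$ with $r>r_k$ and large $n$. It also requires the hyperplane of every neuron to meet a fixed compact subset of $\Omega$.

The two errors in (1.1) are measured on different domains, so (1.1) does not determine the order on either one. Moreover, a single pair of nearly equal or nearly opposite parameters makes the lower bound arbitrarily small. This leaves three questions:

1. Which geometric quantity limits the accuracy when the parameters are not separated?
2. Do the upper and lower bounds match on a single domain?
3. Which targets attain the limiting order when the output coefficients are unrestricted?

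Our contributions are the following.

1. **A lower bound for every configuration.** Theorem 4.1 replaces $\underline h$ by an averaged separation $h_*\ge\max\{\underline h,1/n\}$. It places no condition on the parameters, includes the endpoint $r=r_k$, and gives the correct order in every $\mathcal H^s$ norm with $s<k+\frac12$.

2. **Exact orders on one domain.** For quasi-uniform parameters, every $f\in\mathcal H^{r_k}(\Omega)$ outside the space $\mathbb P_k$ of polynomials of degree at most $k$ satisfies
$$E_s(f,\Theta_n)\eqsim_f n^{-\frac{r_k-s}{d}} .$$
For independent random parameters and $r>r_k$, the same order holds in expectation.

3. **The saturation class.** Let the parameters be quasi-uniform and let $f\in\mathcal H^r(\Omega)$ for some $r>k+\frac12$. The rate $O(n^{-(r_k-s)/d})$ forces $f\in\mathcal H^{r_k}_{\rm loc}(\Omega)$, and any faster rate forces $f\in\mathbb P_k$.

4. **Optimality.** The lower bound is attained for $h_*\eqsim n^{-\beta}$ with any $\beta\in[1/d,1]$, which is the full possible range. The exponent in the average defining $h_*$ and the two smoothness thresholds cannot be lowered.

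The lower bound in (1.1) is proved through diagonal dominance of a Gram matrix, which fails for clustered parameters. We argue by duality instead, and look for a compactly supported distribution whose integrated Radon transform vanishes at all parameters. The difficulty is that a Radon transform must satisfy infinitely many moment conditions, which ordinary cutoffs destroy. We identify an algebra of multipliers that preserves these conditions, and create the required zeros by exponentiation inside this algebra.

Section 2 discusses earlier work. Sections 3 and 4 contain the notation and the theorems. Section 5 constructs the functionals, and Section 6 completes the proofs.

## 2 Related work

### 2.1 Approximation with prescribed parameters

Petrushev [15] obtained Sobolev rates from tensor grids of directions and biases. X. Liu, Mao and Xu [10] proved the order $h^r$, $r\le r_k$, for general parameter sets, with a logarithmic loss for random ones. The Radon transform was used for upper bounds in [13]. Our upper bound, Theorem 4.2, is a short combination of the spherical lifting of [10] with a sampling inequality of Krieg and Sonnleitner [8]. The main new content of this paper is in the lower bounds.

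### 2.2 Saturation and inverse theorems

Lower bounds for individual targets are known for finite elements [9]. For networks with inputs on the sphere, Mao and Xu [14] proved the bound $n^{-1/2}\underline h^{k+1/2}$. In [14, Remark 3.1] they conjectured that, for arbitrary quasi-uniform parameters and a general domain, some target admits no rate $O(n^{-r_k/d-\epsilon})$. The result of [12] covers antipodally separated parameters whose hyperplanes all meet an interior set. Corollary 4.4 removes both restrictions and applies to every target in $\mathcal H^{r_k}(\Omega)\setminus\mathbb P_k$.

Freely chosen parameters can reach the order $n^{-(k+1)}$ for very smooth targets [16]. That this order cannot be exceeded is also seen by restricting networks to lines. Theorem 4.1 joins this order and $n^{-r_k/d}$ in a single inequality.

Above the smoothness $k+\frac12$, the inverse theorems of [10, 11, 12] need either a coefficient bound or two mutually separated parameter families. Theorem 4.3 needs neither. It assumes instead that the target is slightly smoother than a neuron.

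### 2.3 Peak functions

Exponentiating a sum of holomorphic functions with positive real part is a classical way to produce boundary zeros. It goes back to Fatou; see Carleson [3], Davie and Øksendal [5], and Chollet [4]. Section 5 borrows this device, together with a covering argument of the type used in Cartan's lemma. What we add is a localized version with a spectral gap and sharp derivative bounds, and its link to networks through the Helgason–Ludwig range theorem [7].

## 3 Preliminaries

Throughout, $d\ge2$, $k\in\mathbb N_0$, $0\le s<k+\frac12$, and $\Omega\subset\mathbb R^d$ is bounded, open and connected. No boundary regularity is assumed. The set $\Omega'\Subset\Omega$ is open and arbitrary.

Constants in $\lesssim$, $\gtrsim$ and $\eqsim$ may depend on $d,k,s,r,\Omega,\Omega'$ and on constants named in the hypotheses. Other dependences are shown by subscripts.

### 3.1 Function spaces

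As in [12], $\mathcal H^r(D)$ is the space of restrictions of $\mathcal H^r(\mathbb R^d)$, with the quotient norm. We put
$$|f|_{r,D}=\inf_{p\in\mathbb P_k}\|f-p\|_{\mathcal H^r(D)}\in[0,\infty].$$
Every neuron is locally in $\mathcal H^s$. We use $\widehat f(\xi)=\int f(x)e^{-\mathrm i\xi\cdot x}dx$, and $\langle\cdot,\cdot\rangle$ is the bilinear distributional pairing.

### 3.2 Parameter geometry

Let $\rho$ be the geodesic distance on $\mathbb S^d$, and let $\rho_\pm(\theta,\theta')=\min\{\rho(\theta,\theta'),\rho(\theta,-\theta')\}$. Set
$$h_\gamma=\|\rho(\cdot,\Theta)\|_{\mathcal L^\gamma(\mathbb S^d)},\qquad \tilde h=\min_{i\ne j}\rho(\theta_i,\theta_j),\qquad \underline h=\min_{i\ne j}\rho_\pm(\theta_i,\theta_j).$$
Thus $h=h_\infty$ is the fill distance. A sequence of $n$-point sets $\Theta_n$ is *quasi-uniform* if $h\lesssim\tilde h$. In that case $h\eqsim\tilde h\eqsim n^{-1/d}$, although $\underline h$ may vanish.

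**Definition 3.1 (Averaged separation).** For $0<\delta\le2$, let
$$N_j(\delta)=\#\{i:\rho_\pm(\theta_i,\theta_j)<\delta\},\qquad \overline N(\delta)=\Big(\frac1n\sum_{j=1}^nN_j(\delta)^{2k+1}\Big)^{\frac1{2k+1}} .$$
The averaged separation of $\Theta$ is
$$h_*=\sup_{0<\delta\le2}\frac{\delta}{\overline N(\delta)} .$$

For $n\ge2$,
$$\max\{\underline h,\ \tilde h/4,\ 2/n\}\le h_*\lesssim n^{-1/d}.\tag{3.1}$$
The lower bounds follow by taking $\delta=\underline h$, $\tilde h/2$ and $2$. For the upper bound, partition the sphere into $O(\delta^{-d})$ cells of diameter less than $\delta$. The Cauchy–Schwarz inequality then gives $\overline N(\delta)\gtrsim\max\{1,n\delta^d\}$.

## 4 Main results

**Theorem 4.1 (Lower bound for arbitrary parameters).** For every $f\in\mathcal H^{r_k}(\Omega)$ there is $\delta_f\in(0,1]$ such that, for all $n$, all $n$-point sets $\Theta\subset\mathbb S^d$ and all $0<\delta\le\delta_f$,
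$$E_s(f,\Theta)\gtrsim n^{-\frac12}\Big(\frac{\delta}{\overline N(\delta)}\Big)^{k-s+\frac12}|f|_{0,\Omega'} .\tag{4.1}$$
Consequently, if $f\notin\mathbb P_k$, there is $c_f>0$ such that, for all $n$ and $\Theta$,
$$E_s(f,\Theta)\ge c_f\,n^{-\frac12}h_*^{\,k-s+\frac12}.\tag{4.2}$$

**Remark (Comparison with (1.1)).** For large $n$ we have $\underline h\le\delta_f$. Taking $\delta=\underline h$ and $s=0$ in (4.1) gives the lower bound of (1.1), with the norm of $f$ taken modulo $\mathbb P_k$. This quotient is necessary in our setting, because a general configuration can reproduce $\mathbb P_k$ exactly. Since $\Theta$ is unrestricted, the theorem also applies on any ball inside $\Omega'$. It therefore bounds from below the same error that (1.1) bounds from above.

In the upper bound, the fill distance can be replaced by an average as soon as $r>r_k$.

**Theorem 4.2 (Upper bound).** Let $r_k\le r<r_k+\frac d2$ and $\gamma=\frac{d(r_k-s)}{r-r_k}\in(0,\infty]$. For every nonempty finite $\Theta\subset\mathbb S^d$,
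$$E_s(f,\Theta)\lesssim h_\gamma^{\,r_k-s}\|f\|_{\mathcal H^r(\Omega)} .$$

When the local density of parameters is bounded, the lower bound detects the full critical norm.

**Theorem 4.3 (Saturation class).** Let $\Theta_n$, $n\ge1$, be $n$-point sets with $\max_jN_j(n^{-1/d})\le\Lambda$, and put $e_n(f)=n^{(r_k-s)/d}E_s(f,\Theta_n)$.

1. If $f\in\mathcal H^{r_k}(\Omega)$, then $\liminf_n e_n(f)\gtrsim|f|_{r_k,\Omega'}$.
2. If $f\in\mathcal H^r(\Omega)$ for some $r>k+\frac12$, then $\limsup_n e_n(f)\gtrsim|f|_{r_k,\Omega'}$, where both sides may be infinite.
3. If also $h\lesssim n^{-1/d}$, then $\limsup_n e_n(f)\lesssim|f|_{r_k,\Omega}$.

Quasi-uniform sequences satisfy both geometric hypotheses. For such sequences and $f$ as in item 2,
$$e_n(f)\to0\iff f\in\mathbb P_k,\qquad\quad f\in\mathcal H^{r_k}(\Omega)\ \Longrightarrow\ e_n(f)=O(1)\ \Longrightarrow\ f\in\mathcal H^{r_k}_{\rm loc}(\Omega).$$

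**Remark (The threshold $k+\frac12$).** For a nested sequence, a single neuron has zero error for all large $n$ and lies in $\mathcal H^r(\Omega)$ for every $r<k+\frac12$. This example, taken from [11, 12], shows that item 2 fails below the threshold. We do not decide the case $r=k+\frac12$, and we claim no regularity up to $\partial\Omega$.

**Corollary 4.4 (Exact orders).** Let $f\in\mathcal H^r(\Omega)\setminus\mathbb P_k$.

1. If $r\ge r_k$ and $\Theta_n$ is quasi-uniform, then $E_s(f,\Theta_n)\eqsim_f n^{-(r_k-s)/d}$.
2. If $r>r_k$ and the $\theta_j$ are independent, with a common density bounded above and away from zero, then $\mathbb E\,E_s(f,\Theta_n)\eqsim_f n^{-(r_k-s)/d}$.

**Theorem 4.5 (Optimality).**

1. For each $\beta\in[1/d,1)$ there are configurations with $n\to\infty$ and $h_*\eqsim n^{-\beta}$ such that
$$E_s(f,\Theta)\eqsim_f n^{-\frac12}h_*^{\,k-s+\frac12}$$
for every $f\in\mathcal C^\infty(\mathbb R^d)$ with $f|_\Omega\notin\mathbb P_k$. For $\beta=1$, the same holds for those $f$ that depend only on $x_1$.
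2. If the exponent $2k+1$ in Definition 3.1 is replaced by any $q\in(0,2k+1)$, then (4.2) fails for $s=0$ and $f=x_1^{k+1}$.
3. If $s<r<r_k$ and $\Theta_n$ is quasi-uniform, then $\liminf_ne_n(f)=0$ for all $f$ in a dense $G_\delta$ subset of $\mathcal H^r(\Omega)$. In particular, (4.2) fails in $\mathcal H^r(\Omega)$.

## 5 Peak functions and annihilating functionals

Let $M=2r_k=d+2k+1$ and $\mathbb X=(\mathbb R/2\pi\mathbb Z)\times\mathbb S^{d-1}$. We write $z=(\varphi,\omega)$ and $\partial=\partial_\varphi$, and use the metric
$$\varrho(z,z')=\max\{|e^{\mathrm i\varphi}-e^{\mathrm i\varphi'}|,\ |\omega-\omega'|\}.$$
The measure of a closed ball $B(z,a)$ does not depend on $z$, and is $\eqsim a^d$ for $a\le2$. Put
$$w_\delta(a)=(1+a/\delta)^{-d-1},\qquad \|F\|_\tau^2=\int_{\mathbb S^{d-1}}\|F(\cdot,\omega)\|^2_{\mathcal H^\tau(\mathbb R/2\pi\mathbb Z)}\,d\omega .$$

For $0<\delta\le1$, let $\mathcal A_\delta$ be the set of continuous $F:\mathbb X\to\mathbb C$ whose $m$-th Fourier coefficient in $\varphi$

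- vanishes for all integers $m\le1/\delta$, and
- is a polynomial of degree at most $m$ in $\omega$ for $m>1/\delta$.

Fourier coefficients of products are finite convolutions, so $\mathcal A_\delta$ is an algebra. It contains every continuous function that is a bounded pointwise limit of its elements. Also, $\mathcal A_{\delta'}\subset\mathcal A_\delta$ for $\delta'\le\delta$.

**Theorem 5.1 (Peak functions).** Let $z_1,\dots,z_N\in\mathbb X$, not necessarily distinct, and let $\nu$ be the measure that places mass $\varepsilon_i>0$ at $z_i$ for each $i$. Suppose that $\nu(B(z,\delta))\le\delta$ for all $z$. Then there is $F\in\mathcal A_\delta$, of class $\mathcal C^M$ in $\varphi$, with $F(z_i)=1$ for all $i$, $|F|\lesssim1$, and
$$|\partial^jF(z)|\lesssim\sum_{i=1}^N\frac{\varepsilon_i\,w_\delta(\varrho_i)}{(\varepsilon_i+\varrho_i)^{j+1}},\qquad \varrho_i=\varrho(z,z_i),\quad 0\le j\le M.\tag{5.1}$$
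Moreover,
$$\|F\|_{r_k-s}^2\lesssim N^{\frac{2s}{2k+1}}\Big(\sum_{i=1}^N\varepsilon_i^{-(2k+1)}\Big)^{1-\frac{2s}{2k+1}} .\tag{5.2}$$

### 5.1 A localized kernel with almost positive real part

**Lemma 5.2.** For $z_0\in\mathbb X$ and $0<a\le\delta\le1$, there is a smooth $\phi\in\mathcal A_\delta$ such that, with $\varrho=\varrho(z,z_0)$,
$$|\partial^j\phi(z)|\lesssim\frac{a\,w_\delta(\varrho)}{(a+\varrho)^{j+1}}\quad(0\le j\le M),\qquad \operatorname{Re}\phi(z)\ge\mathbf 1_{\{\varrho\le5a\}}-C\frac a\delta w_\delta(\varrho).\tag{5.3}$$

*Proof.* We may take $z_0=(0,\omega_0)$. Fix a smooth radial probability density $\kappa$ with compact support in the unit ball of $\omega_0^\perp$. For $y$ in this ball, set
$$q_y(\omega)=\tfrac12(1+\omega\cdot\omega_0+\mathrm i\,y\cdot\omega),\qquad \zeta_y=e^{\mathrm i\varphi}q_y(\omega),\qquad Y_m(z)=\int\zeta_y^m\,\kappa(y)\,dy .$$
With $c=\omega\cdot\omega_0$ we have $(y\cdot\omega)^2\le1-c^2$, and hence
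$$|q_y|^2\le\tfrac12(1+c)\le1,\qquad |1-q_y|\le\tfrac12|\omega-\omega_0| .\tag{5.4}$$

*Localization.* Let $\alpha$ be smooth and supported in $[1,4]$, and let $0<b\le1$. We claim that, for every $L\in\mathbb N$,
$$\Big|b\sum_m\alpha(mb)Y_m(z)\Big|\lesssim_L\|\alpha\|_{\mathcal C^L}(1+\varrho/b)^{-L}.\tag{5.5}$$
This is clear for $\varrho\le b$, so assume $\varrho>b$.

Suppose first that $\varrho=|\omega-\omega_0|$. If $c\le0$, then $|Y_m|\le2^{-m/2}$. If $c>0$, the vector $\omega'=\omega-c\omega_0$ has length at least $\varrho/\sqrt2$. Let $D_y$ be the derivative in $y$ in the direction $\omega'/|\omega'|$. Then
$$q_y^m=\frac{m!}{(m+L)!}\Big(\frac2{\mathrm i|\omega'|}\Big)^LD_y^L\,q_y^{m+L},$$
and integration by parts gives $|Y_m|\lesssim_L(m\varrho)^{-L}$. In both cases (5.5) follows.

Suppose next that $\varrho=|e^{\mathrm i\varphi}-1|$. Then $|1-\zeta_y|\ge\varrho/2$ by (5.4). The polynomial $(1-\zeta)^L\sum_m\alpha(mb)\zeta^m$ has $O(1/b)$ nonzero coefficients, each of size $O(b^L\|\alpha\|_{\mathcal C^L})$. Evaluating it at $\zeta_y$ and integrating in $y$ proves (5.5).

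*Derivative bounds.* Fix an even, smooth $A\ge0$ supported in $[-\frac1{16},\frac1{16}]$ with $\widehat A\ge0$ and $\int A=4$; a convolution square will do. Fix a smooth $0\le\chi\le1$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$\phi=a\sum_{m\ge1}A(ma)\big(1-\chi(m\delta)\big)Y_m\in\mathcal A_\delta .$$
Write $1-\chi(m\delta)=\sum_b\big(\chi(mb/2)-\chi(mb)\big)$, where $b$ runs over $2^{-p}\delta$, $p\ge0$. Only scales $b\ge a$ contribute to $\phi$. Since $\partial^jY_m=(\mathrm im)^jY_m$, estimate (5.5) with $L=M+d+3$ gives
$$|\partial^j\phi|\lesssim\sum_{a\le b\le\delta}\frac a{b^{j+1}}\Big(1+\frac\varrho b\Big)^{-L}\le a\,w_\delta(\varrho)\sum_{b\ge a}\frac b{(b+\varrho)^{j+2}}\lesssim\frac{a\,w_\delta(\varrho)}{(a+\varrho)^{j+1}} .$$

*The real part.* For $\varrho>5\delta$, the second bound in (5.3) follows from the first. For $\varrho\le5\delta$, consider
$$G(\zeta)=a\Big(\tfrac12A(0)+\sum_{m\ge1}A(ma)\zeta^m\Big).$$
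Poisson summation gives $\operatorname{Re}G(e^{\mathrm i\varphi})=\frac12\sum_{l\in\mathbb Z}\widehat A((\varphi+2\pi l)/a)$. Hence $\operatorname{Re}G\ge0$ on the closed unit disc, and $G(1)\ge2$.

If $\varrho\le5a$, then $|1-\zeta_y|\le8a$, so $|1-\zeta_y^m|\le\frac12$ whenever $A(ma)\ne0$. Therefore $\operatorname{Re}G(\zeta_y)\ge G(1)/2\ge1$. Finally, $\phi$ differs from $\int G(\zeta_y)\kappa(y)\,dy$ only in terms with $m\le2/\delta$, and the difference is $O(a/\delta)$. ∎

### 5.2 Proof of Theorem 5.1

Let $Z=\{z_1,\dots,z_N\}$ and
$$\mathcal M(z)=\max\Big\{1,\ \sup_{0<a\le\delta}\frac{\nu(B(z,a))}a\Big\},\qquad S_j(z)=\sum_i\frac{\varepsilon_i\,w_\delta(\varrho_i)}{\varrho_i^{\,j+1}} .$$
The hypothesis gives $\varepsilon_i\le\delta$ and, by covering, $\nu(B(z,a))\lesssim\delta(a/\delta)^d$ for $a\ge\delta$. Consequently, for $z\notin Z$ and all $a>0$,
$$\sum_i\varepsilon_iw_\delta(\varrho_i)\lesssim\delta,\qquad \nu(B(z,a))\,w_\delta(a)\lesssim\mathcal M(z)\,a,\qquad \varepsilon_i\le\mathcal M(z)\,\varrho_i .\tag{5.6}$$

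Let $j\ge1$. By the second bound in (5.6) and dyadic summation, the terms of $S_j$ with $\varrho_i\ge a$ add up to $O(\mathcal Ma^{-j})$. Expand $S_jS_{j'}$ as a double sum, and sum first over the farther of the two points. This yields
$$S_jS_{j'}\lesssim\mathcal M\,S_{j+j'},\qquad 1\le j,j'\le M.\tag{5.7}$$

*Step 1: the exponent.* For each $l\ge0$, apply the Vitali covering lemma to all balls $B$ of radius $a_B\le\delta$ with $\nu(B)>2^la_B$. We obtain a disjoint subfamily $\mathcal B_l$ whose fivefold enlargements cover $\{\mathcal M>2^l\}$. It is finite, since each of its balls meets $Z$. Let $\phi_B$ be the kernel of Lemma 5.2 for the center $z_B$ and radius $a_B$, and put $\Phi_l=\sum_{B\in\mathcal B_l}\phi_B$.

If $z_i\in B$, then $\varrho_i\le a_B+\varrho(z,z_B)$, so $w_\delta(\varrho(z,z_B))\lesssim w_\delta(\varrho_i)$. Also, $a_B\le2^{-l}\sum_{z_i\in B}\varepsilon_i$. Disjointness, (5.3) and (5.6) now give
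$$|\partial^j\Phi_l|\lesssim2^{-l}S_j,\qquad \operatorname{Re}\Phi_l\ge\mathbf 1_{\{\mathcal M>2^l\}}-C2^{-l}.\tag{5.8}$$
Thus $\Phi=\sum_l\Phi_l$ converges locally uniformly off $Z$, together with its first $M$ derivatives in $\varphi$. It satisfies
$$|\partial^j\Phi|\lesssim S_j,\qquad \operatorname{Re}\Phi\ge\log_2\mathcal M-C .$$

*Step 2: the peak function.* Set $W=2^{-(2M+1)\Phi}$ off $Z$, $W=0$ on $Z$, and $F=1-W$. Then $|W|\lesssim\mathcal M^{-2M-1}$. Since $\mathcal M(z)\to\infty$ as $z\to Z$, the function $F$ is continuous, equals $1$ on $Z$, and satisfies $|F|\lesssim1$.

The functions $1-2^{-(2M+1)(\Phi_0+\dots+\Phi_l)}$ belong to $\mathcal A_\delta$, by the exponential series. By (5.8) they are uniformly bounded and converge to $F$ at every point. Hence $F\in\mathcal A_\delta$.

*Step 3: pointwise bounds.* Let $1\le j\le M$. Off $Z$, the derivative $\partial^jW$ is $W$ times a linear combination of products $\partial^{j_1}\Phi\cdots\partial^{j_p}\Phi$, where the orders are positive and sum to $j$. By (5.7) and the inequality $\varepsilon_i+\varrho_i\le2\mathcal M\varrho_i$,
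$$|\partial^jW|\lesssim\mathcal M^{-2M-1}\mathcal M^{j-1}S_j\lesssim\mathcal M^{2j-2M-1}\sum_i\frac{\varepsilon_iw_\delta(\varrho_i)}{(\varepsilon_i+\varrho_i)^{j+1}} .$$
The right side tends to zero as $z\to Z$. So $F$ is $\mathcal C^M$ in $\varphi$, and (5.1) holds for $j\ge1$.

For $j=0$, use $|F|\lesssim\min\{1,S_0\}$. If $\varrho_i\le\varepsilon_i$ for some $i$, the sum in (5.1) is $\gtrsim1$. Otherwise it is at least $S_0/2$.

*Step 4: the Sobolev norm.* The function $F$ has only positive frequencies in $\varphi$. Hence, for $j=d$ and $j=M$,
$$\|F\|_{j/2}^2\lesssim\Big|\int_{\mathbb X}\partial^jF\,\overline F\Big|\lesssim\int_{\mathbb X}|\partial^jF|\lesssim\sum_i\varepsilon_i^{\,d-j}.$$
Since $\frac d2<r_k-s\le\frac M2$, Hölder's inequality between these two estimates gives (5.2). ∎

### 5.3 From peak functions to functionals

Let $\mathbb B$ be the open unit ball of $\mathbb R^d$. For a compactly supported $g\in\mathcal H^{-s}(\mathbb R^d)$, define
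$$Tg(\omega,t)=\langle g,\sigma_k(\omega\cdot x-t)\rangle,\qquad \omega\in\mathbb S^{d-1},\ t\in\mathbb R .$$
This function is continuous in $t$. It satisfies $(-\partial_t)^{k+1}Tg=k!\,Rg$, where the Radon transform $Rg(\omega,\cdot)$ is the distribution with Fourier transform $\lambda\mapsto\widehat g(\lambda\omega)$. If $g$ annihilates $\mathbb P_k$, the identity $\sigma_k(t)+(-1)^k\sigma_k(-t)=t^k$ shows that $u=Tg$ has the parity
$$u(-\omega,-t)=(-1)^{k+1}u(\omega,t).\tag{5.9}$$

We use the Helgason–Ludwig theorem in the following form [7, Chapter I, §2]. *Let $v\in\mathcal C^\infty(\mathbb S^{d-1}\times\mathbb R)$ satisfy $v(-\omega,-t)=v(\omega,t)$ and vanish for $|t|>a$. Suppose that, for every $l\ge0$, the moment $\int t^lv(\omega,t)\,dt$ is the restriction of a homogeneous polynomial of degree $l$. Then $v=Rg$ for a smooth $g$ supported in $\{|x|\le a\}$.*

**Lemma 5.3.** Let $u$ be continuous on $\mathbb S^{d-1}\times\mathbb R$, vanish for $|t|\ge1$, and satisfy (5.9). Suppose that, for every $l\ge0$, the moment $\int t^lu\,dt$ is a polynomial of degree at most $l+k+1$ in $\omega$. Then
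$$\widehat g(\lambda\omega)=\frac{(-\mathrm i\lambda)^{k+1}}{k!}\,\widehat u(\omega,\lambda)\tag{5.10}$$
defines a distribution $g$ supported in $\overline{\mathbb B}$ that annihilates $\mathbb P_k$, and
$$\|g\|^2_{\mathcal H^{-\mu}(\mathbb R^d)}\lesssim\int_{\mathbb S^{d-1}}\|u(\omega,\cdot)\|^2_{\mathcal H^{r_k-\mu}(\mathbb R)}\,d\omega,\qquad0\le\mu\le r_k.$$
If $g\in\mathcal H^{-s}$, then $Tg=u$ everywhere.

*Proof.* By (5.9), formula (5.10) defines a continuous function of size $O(|\xi|^{k+1})$. The norm bound follows by writing $\int|\widehat g|^2|\xi|^{-2\mu}d\xi$ in polar coordinates, since $2k+2-2\mu+d-1=2(r_k-\mu)$.

Mollify $u$ in $t$ with an even kernel supported in $[-\epsilon,\epsilon]$, and in $\omega$ with a smooth zonal approximate identity. The result $u_\epsilon$ retains the parity and moment properties. Hence $v_\epsilon=(-\partial_t)^{k+1}u_\epsilon/k!$ is even, and its $l$-th moment is a polynomial of degree at most $l$ and parity $(-1)^l$. On the sphere, such a polynomial agrees with a homogeneous one of degree $l$.

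So $v_\epsilon=Rg_\epsilon$, with $g_\epsilon$ supported in $\{|x|\le1+\epsilon\}$. Dominated convergence on the Fourier side gives $g_\epsilon\to g$ as tempered distributions. Therefore $g$ is supported in $\overline{\mathbb B}$. It annihilates $\mathbb P_k$ because $\widehat g=O(|\xi|^{k+1})$.

If $g\in\mathcal H^{-s}$, then for each $\omega$ the continuous functions $Tg(\omega,\cdot)$ and $u(\omega,\cdot)$ have the same distributional derivative of order $k+1$. Both vanish for $t>1$, so they are equal. ∎

Let $\mathcal G$ be the space of functions $g=(1-|x|^2)_+^{M+d/2}p(x)$, with $p$ a polynomial, that annihilate $\mathbb P_k$. For each $g\in\mathcal G$ there is a polynomial $P$ with
$$Tg(\omega,t)=(1-t^2)_+^{M+\frac12}P(\omega,t).\tag{5.11}$$
To see this, put $a=M+d-\frac12$. For $|t|<1$,
$$Rg(\omega,t)=(1-t^2)^a\int_{y\in\omega^\perp,\,|y|<1}(1-|y|^2)^{M+\frac d2}\,p\big(t\omega+\sqrt{1-t^2}\,y\big)\,dy .$$
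Odd moments in $y$ vanish and even moments are polynomials in $\omega$, so the integral is a polynomial in $(\omega,t)$. It is orthogonal to $1,\dots,t^k$ for the weight $(1-t^2)^a$. By Rodrigues' formula, $Rg$ is a finite sum $\sum_{l>k}c_l(\omega)\,\partial_t^l(1-t^2)_+^{a+l}$ with polynomial coefficients $c_l$. Integrating $k+1$ times gives (5.11).

For $g\in\mathcal G$ and a function $F$ on $\mathbb X$, define two functions on $\mathbb X$ by
$$P_g(\varphi,\omega)=P(\omega,\cos\varphi),\qquad F^\sharp(\varphi,\omega)=\tfrac14\sum_{\pm,\pm}F(\pm2\varphi,\pm\omega).$$
We call a neuron *active* if it is a positive multiple of $\sigma_k(\omega\cdot x-t)$ with $|\omega|=1$ and $|t|<1$. Its *lifts* are the four points $(\pm2\arccos t,\pm\omega)\in\mathbb X$.

**Lemma 5.4.** For each $g\in\mathcal G$ there are $\delta_g>0$ and a linear map $F\mapsto g[F]$ from $\mathbb C+\mathcal A_{\delta_g}$ to the distributions supported in $\overline{\mathbb B}$, with $g[1]=g$ and the following properties.

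1. For $0\le\mu\le r_k$, we have $\|g[F]\|_{\mathcal H^{-\mu}}\lesssim\|P_gF^\sharp\|_{r_k-\mu}$, with a constant independent of $g$.
2. If $g[F]\in\mathcal H^{-s}$, it annihilates every inactive neuron, and every active neuron on whose lifts $F$ vanishes.
3. For $f\in\mathcal H^{r_k}(2\mathbb B)$,
$$\sup\{|\langle g[F],f\rangle|:F\in\mathcal A_\delta,\ |F|\le1\}\to0\qquad(\delta\to0).$$

*Proof.* Put $u_F(\omega,t)=Tg(\omega,t)F^\sharp(\arccos t,\omega)$ for $|t|\le1$, and $u_F=0$ elsewhere. This function is continuous and satisfies (5.9). For $F=1$, its $l$-th moment is a multiple of $\int g(x)(\omega\cdot x)^{l+k+1}dx$. For $F\in\mathcal A_\delta$, formula (5.11) gives
$$\int t^lu_F\,dt=\frac12\int_{-\pi}^\pi\cos^l\!\varphi\;\big(\sin^{2M+2}\!\varphi\;P_g(\varphi,\omega)\big)\,F^\sharp(\varphi,\omega)\,d\varphi .$$

Choose $D\ge1$ so that the middle factor has degree at most $D$, both as a trigonometric polynomial in $\varphi$ and as a polynomial in $\omega$. Set $\delta_g=1/(2D)$ and let $\delta\le\delta_g$. The $m$-th Fourier coefficient of $F$ contributes only if $m>1/\delta\ge2D$ and $2m\le l+D$. Its contribution is a polynomial in $\omega$ of degree at most
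$$m+D\le l+2D-m<l.$$
So Lemma 5.3 applies to $u_F$. It defines $g[F]$ and proves item 2.

For item 1, consider the map $v\mapsto(1-t^2)_+^{M+1/2}v(\arccos t)$. Each application of $\partial_t=-(\sin\varphi)^{-1}\partial_\varphi$ lowers the power $\sin^{2M+1}\varphi$ by at most two. Hence the map is bounded from $\mathcal H^\tau(\mathbb R/2\pi\mathbb Z)$ to $\mathcal H^\tau(\mathbb R)$ for $\tau=0$ and $\tau=M$, and by interpolation for $0\le\tau\le M$. It sends $P_gF^\sharp$ to $u_F$, so item 1 follows from Lemma 5.3.

For item 3, the moments of $u_F$ of order at most $2/\delta-D$ vanish. By (5.10), $g[F]$ annihilates the polynomials of those degrees. By item 1, the functionals in question are uniformly bounded in $\mathcal H^{-r_k}$. The claim follows because polynomials are dense in $\mathcal H^{r_k}(2\mathbb B)$. ∎

## 6 Proofs of the main results

### 6.1 Reduction to a ball

Choose finitely many balls $Q$ with $2Q\subset\Omega$, such that the concentric balls $\frac12Q$ cover $\overline{\Omega'}$ and have a connected union. For $r=0$ and $r=r_k$,
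$$|f|_{r,\Omega'}\lesssim\max_Q|f|_{r,\frac12Q}.\tag{6.1}$$
Indeed, all norms on $\mathbb P_k$ are equivalent, so the optimal polynomials on two overlapping balls differ by at most a constant times the right side. By connectedness, one polynomial serves for all the balls. A partition of unity then gives (6.1).

Fix one such $Q$, and translate and dilate the variable $x$ so that $Q=\mathbb B$. The counts $N_j$ and the errors $E_s$ continue to refer to the original coordinates. If $v\in\mathcal H^{-s}$ is supported in $\overline{\mathbb B}$ and annihilates $L^k(\Theta)$, then
$$|\langle v,f\rangle|\lesssim\|v\|_{\mathcal H^{-s}}\,E_s(f,\Theta).\tag{6.2}$$

Write the active neurons as multiples of $\sigma_k(\omega_j\cdot x-t_j)$. Suppose that neuron $j$ has a lift in $B((\varphi,\omega),\delta)$. Then $\omega_j$ is within $\delta$ of $\pm\omega$, and $|t_j|$ is within $\delta$ of $|1+e^{\mathrm i\varphi}|/2$. Since $\theta_j$ is a Lipschitz function of $(\omega_j,t_j)$, we obtain the following fact.

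**(G)** *The parameters that have a lift in a given ball of radius $\delta$ can be split into $O(1)$ groups, each of $\rho_\pm$-diameter less than $\delta$.*

The next lemma shows that $\mathcal G$ is large enough to detect the norms in our theorems.

**Lemma 6.1.** Let $f\in\mathcal L^2(\mathbb B)$, and suppose that $|\langle g,f\rangle|\le A\|P_g\|_{\mathcal L^p(\mathbb X)}$ for all $g\in\mathcal G$. If $p=\infty$, then $|f|_{0,\frac12\mathbb B}\lesssim A$. If $p=2$, then $|f|_{r_k,\frac12\mathbb B}\lesssim A$.

*Proof.* Let $v\in\mathcal C_c^\infty(\frac12\mathbb B)$ annihilate $\mathbb P_k$, and put $b=M+\frac d2$. Approximate $v/(1-|x|^2)^b$ uniformly on $\mathbb B$ by polynomials. Subtract their orthogonal projections onto $\mathbb P_k$ for the weight $(1-|x|^2)^b$; these projections tend to zero. We obtain $g_l\in\mathcal G$ with $|g_l-v|\le o(1)(1-|x|^2)^b$.

It follows that $|T(g_l-v)|\le o(1)(1-t^2)^b$ for $0\le t\le1$, and by (5.9) also for $-1\le t\le0$. So the polynomials in (5.11) converge uniformly to $Tv/(1-t^2)^{M+1/2}$. Since $Tv=0$ for $|t|\ge\frac12$,
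$$|\langle v,f\rangle|\lesssim A\|Tv\|_{\mathcal L^p(\mathbb S^{d-1}\times\mathbb R)} .$$

Clearly $\|Tv\|_{\mathcal L^\infty}\lesssim\|v\|_{\mathcal L^2}$. Subtracting the Taylor polynomial of $e^{-\mathrm i\xi\cdot x}$ shows that $|\widehat v(\xi)|\lesssim|\xi|^{k+1}\|v\|_{\mathcal H^{-r_k}}$ for $|\xi|\le1$. Hence, by (5.10),
$$\|Tv\|_{\mathcal L^2}^2\eqsim\int|\widehat v(\xi)|^2|\xi|^{-2r_k}d\xi\lesssim\|v\|^2_{\mathcal H^{-r_k}} .$$

Let $r=0$ if $p=\infty$, and $r=r_k$ if $p=2$. By the Hahn–Banach theorem, there is $\tilde f$ with $\|\tilde f\|_{\mathcal H^r(\mathbb R^d)}\lesssim A$ such that $\langle v,f-\tilde f\rangle=0$ for all the above $v$. Thus all derivatives of $f-\tilde f$ of order $k+1$ vanish on $\frac12\mathbb B$, and $f-\tilde f\in\mathbb P_k$ there. ∎

### 6.2 Proof of Theorem 4.1

We may assume $|f|_{0,\Omega'}>0$. By (6.1) and Lemma 6.1, there are a ball $Q$ and a function $g\in\mathcal G$ with
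$$\|P_g\|_{\mathcal L^\infty}=1,\qquad|\langle g,f\rangle|\gtrsim|f|_{0,\Omega'} .$$
Both are independent of $\Theta$.

Let $\delta\le\delta_g$, and give each lift of the active neuron $j$ the mass $c\delta/N_j(\delta)$. Within each group in (G), the numbers $1/N_j(\delta)$ sum to at most one. So Theorem 5.1 applies if the constant $c$ is small enough. There are at most $4n$ lifts. Writing $\tau=r_k-s$, we obtain $F\in\mathcal A_\delta$ that equals $1$ on all lifts and satisfies
$$|F|\lesssim1,\qquad\|F\|_\tau\lesssim\Gamma:=n^{\frac12}\big(\overline N(\delta)/\delta\big)^{k-s+\frac12}.$$

The function $P_g$ is a trigonometric polynomial in $\varphi$. Its commutator with $(1-\partial^2)^{\tau/2}$ therefore has order $\tau-1$. Since $F^\sharp$ has no frequencies of modulus below $1/\delta$,
$$\|P_gF^\sharp\|_\tau\le\|P_g\|_{\mathcal L^\infty}\|F^\sharp\|_\tau+C_g\|F^\sharp\|_{\tau-1}\lesssim(1+C_g\delta)\,\Gamma .$$

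Note that $\Gamma\ge\delta^{-(k-s+1/2)}$. By Lemma 5.4(3), we can choose $\delta_f\le\delta_g$, independently of $\Theta$, so that $\delta\le\delta_f$ implies
$$C_g\delta\le1,\qquad\|g\|_{\mathcal H^{-s}}\le\Gamma,\qquad|\langle g[F],f\rangle|\le\tfrac12|\langle g,f\rangle| .$$
By Lemma 5.4(1) and (2), the distribution $v=g[1-F]$ satisfies $\|v\|_{\mathcal H^{-s}}\lesssim\Gamma$ and annihilates $L^k(\Theta)$. Also $|\langle v,f\rangle|\gtrsim|f|_{0,\Omega'}$. Now (6.2) gives (4.1).

Since $\overline N$ is nondecreasing, $\sup_{\delta\le\delta_f}\delta/\overline N(\delta)\ge\frac12\delta_fh_*$. If $f\notin\mathbb P_k$, we can choose $\Omega'$ with $|f|_{0,\Omega'}>0$, and (4.2) follows. ∎

### 6.3 Proof of Theorem 4.2

We use two known facts.

- The operator $\mathcal S\psi=\int_{\mathbb S^d}\sigma_k(\theta\cdot\circ)\psi(\theta)\,d\theta$ multiplies spherical harmonics of degree $m$ by a number of modulus $\lesssim(1+m)^{-r_k}$. This modulus is $\eqsim(1+m)^{-r_k}$ when $m-k$ is odd [1, Appendix D.2], [10].
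- Let $\tau>\frac d2$ and $1\le q\le2$. If $u\in\mathcal H^\tau(\mathbb S^d)$ vanishes on $\Theta$, then $\|u\|_{\mathcal L^q}\lesssim h_\gamma^\tau\|u\|_{\mathcal H^\tau}$ with $\gamma=\tau/(\frac1q-\frac12)$. Indeed, [8, Theorem 1] bounds the optimal recovery error from samples on $\Theta$ by a multiple of $h_\gamma^\tau$, and $u$ and $-u$ have the same samples.

The map $G\mapsto|\widetilde x|^kG(\widetilde x/|\widetilde x|)$ is bounded from $\mathcal H^s(\mathbb S^d)$ to $\mathcal H^s(\Omega)$, and it sends spherical neurons to neurons. Extend $f$ with compact support, transfer it to the upper hemisphere, and reflect it with parity $(-1)^{k+1}$. By the first fact, $f$ is then the image of some $\mathcal S\psi$ with $\|\psi\|_{\mathcal H^{r-r_k}}\lesssim\|f\|_{\mathcal H^r(\Omega)}$.

Let $\tau=r_k-s>\frac d2$, and let $\mu$ range over the signed measures supported on $\Theta$. The first fact and duality give
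$$E_s(f,\Theta)\lesssim\inf_\mu\|\psi-\mu\|_{\mathcal H^{-\tau}(\mathbb S^d)}=\sup\Big\{\Big|\int\psi u\Big|:\ \|u\|_{\mathcal H^\tau}\le1,\ u|_\Theta=0\Big\}.$$
Take $\frac1q=\frac12+\frac{r-r_k}d$. The Sobolev embedding gives $\|\psi\|_{\mathcal L^{q'}}\lesssim\|f\|_{\mathcal H^r(\Omega)}$. Hölder's inequality and the second fact finish the proof. ∎

### 6.4 Proof of Theorem 4.3

Fix a ball $Q$, a nonzero $g\in\mathcal G$, and an integer $K\ge2$. For large $n$ and $i\ge0$, put
$$n_i=K^{di}n,\qquad\delta_i=K^{-1}n_i^{-1/d},$$
so that $K\delta_{i+1}=\delta_i$. The constants $C$ and $C_1$ below do not depend on $K$, $g$, $n$ or $i$.

By (G), each ball of radius $K\delta_i$ contains at most $C$ lifts of $\Theta_{n_i}$. Apply Theorem 5.1 at scale $\delta_i$, with all masses equal to $c\delta_i$. We obtain $F_i\in\mathcal A_{\delta_i}$, equal to $1$ on these lifts, with
$$|\partial^jF_i|\le C\delta_i^{-j}\Psi_i\quad(0\le j\le M),\qquad\Psi_i(z)=\sum_{\text{lifts }z'\text{ of }\Theta_{n_i}}w_{\delta_i}(\varrho(z,z')).$$
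Let $G_i=F_0\cdots F_i$ and $G_{-1}=1$. We claim that, for all $n$ beyond a threshold depending on $g$,
$$\|P_gG_i^\sharp\|_\tau\le\big(C_1K^{-d/2}\big)^{i+1}\delta_i^{-\tau}\|P_g\|_{\mathcal L^2},\qquad0\le\tau\le M,\quad i\ge0.\tag{6.3}$$

**Proof of (6.3).** We have $\Psi_i\le C$ and $\sup_{B(z,\delta_i)}\Psi_i\le C\Psi_i(z)$. Moreover, the mean of $\Psi_i^2$ over any ball of radius $K\delta_i$ is at most $CK^{-d}$. Indeed, each of the $O(1)$ lifts in the doubled ball contributes $O(\delta_i^d)$ to the integral of $\Psi_i$, and the other lifts together contribute $O(K^{-d-1})$ pointwise.

For $v_1,v_2\ge0$ and a set $S$ with $a$-neighborhood $S^a$, Fubini's theorem gives
$$\int_Sv_1v_2\le\Big(\sup_z\frac1{|B(z,a)|}\int_{B(z,a)}v_2\Big)\int_{S^a}\sup_{B(z,a)}v_1\,dz .\tag{6.4}$$
Apply this with $v_1=\Psi_l^2$, $v_2=(\Psi_{l+1}\cdots\Psi_i)^2$ and $a=\delta_l=K\delta_{l+1}$. By downward induction on $l$, the mean of $(\Psi_l\cdots\Psi_i)^2$ over any ball of radius $K\delta_l$ is at most $(CK^{-d})^{i-l+1}$.

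Let $\Pi_i=\Psi_0\cdots\Psi_i$. Taking $l=0$ and changing variables, the mean of $(\Pi_i^\sharp)^2$ over any ball of radius $\frac12n^{-1/d}$ is at most $(CK^{-d})^{i+1}$. Since $\sum_{l\le i}\delta_l^{-1}\le2\delta_i^{-1}$, Leibniz's rule gives
$$|\partial^j(P_gG_i^\sharp)|\le C^{i+1}\delta_i^{-j}\big(|P_g|+C_gn^{-1/d}\big)\Pi_i^\sharp,\qquad0\le j\le M .$$
Apply (6.4) with $S=\mathbb X$, $a=\frac12n^{-1/d}$, $v_1=(|P_g|+C_gn^{-1/d})^2$ and $v_2=(\Pi_i^\sharp)^2$. By uniform continuity, the last integral in (6.4) tends to $\|P_g\|_{\mathcal L^2}^2>0$ as $n\to\infty$, and it does not depend on $i$. This proves (6.3) for $\tau=0$ and $\tau=M$. Hölder's inequality gives the remaining values.

**Proof of item 1.** Take $K=2$. The distribution $g[1-F_0]$ annihilates $L^k(\Theta_n)$. By (6.2), (6.3) and Lemma 5.4(1), for large $n$,
$$|\langle g,f\rangle|\lesssim|\langle g[F_0],f\rangle|+e_n(f)\|P_g\|_{\mathcal L^2}.$$
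The first term tends to zero by Lemma 5.4(3). Take the lower limit, then apply Lemma 6.1 and (6.1).

**Proof of item 2.** We may assume $r\le r_k$. Fix $K$ so large that $C_1K^{k+\frac12-r}\le\frac12$. Then also $C_1K^{-d/2}\le\frac12$. Write
$$g=\sum_{i=0}^Ig[G_{i-1}-G_i]+g[G_I].$$
For fixed large $n$, estimate (6.3) and Lemma 5.4(1) give
$$\|g[G_I]\|_{\mathcal H^{-r}}\lesssim_{n,g}\big(C_1K^{-\frac d2+r_k-r}\big)^I\le2^{-I}.$$
Hence $\langle g[G_I],f\rangle\to0$ as $I\to\infty$.

The function $G_{i-1}-G_i=G_{i-1}(1-F_i)$ vanishes on the lifts of $\Theta_{n_i}$. By (6.3), for large $n$ and all $i\ge0$,
$$\|g[G_{i-1}-G_i]\|_{\mathcal H^{-s}}\lesssim2^{-i}n_i^{(r_k-s)/d}\|P_g\|_{\mathcal L^2}.$$
Thus $g[G_{i-1}-G_i]$ annihilates $L^k(\Theta_{n_i})$, and (6.2) yields
$$|\langle g,f\rangle|\lesssim\|P_g\|_{\mathcal L^2}\sum_{i\ge0}2^{-i}e_{n_i}(f)\lesssim\|P_g\|_{\mathcal L^2}\sup_{m\ge n}e_m(f).$$
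Let $n\to\infty$, and apply Lemma 6.1 and (6.1).

**Proof of item 3.** For $\theta$ near $(0,\dots,0,1)$, the neuron equals $(\theta\cdot\widetilde x)^k$ on $\Omega$. These polynomials contain a basis of $\mathbb P_k$, which remains a basis under small perturbations of the parameters. Since $h\to0$, we have $\mathbb P_k\subset L^k(\Theta_n)$ on $\Omega$ for large $n$. Now apply Theorem 4.2 with $r=r_k$ to $f-p$, where $p\in\mathbb P_k$. ∎

### 6.5 Proof of Corollary 4.4

Item 1 follows from (3.1) and Theorems 4.1 and 4.2.

For item 2, we may assume $r<r_k+\frac d2$, so that $r_k-s<\gamma<\infty$. The probability that $\rho(\theta,\Theta_n)>a$ is at most $e^{-cna^d}$. Hence $\mathbb E\,h_\gamma^\gamma\lesssim n^{-\gamma/d}$, and Theorem 4.2 with Jensen's inequality gives the upper bound.

Conditionally on $\theta_j$, the variable $N_j(n^{-1/d})-1$ is binomial with bounded mean. So $\mathbb E\,\overline N(n^{-1/d})^{2k+1}\lesssim1$. By Markov's inequality, $h_*\gtrsim n^{-1/d}$ with probability at least $\frac12$. The lower bound follows from (4.2). ∎

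### 6.6 Proof of Theorem 4.5

**Proof of item 1.** Let $\beta<1$, choose $A$ with $\overline\Omega\subset A\mathbb B$, and assume without loss of generality that $f$ has compact support. Fourier inversion in polar coordinates writes $f(x)$ as the mean of $H(\omega,\omega\cdot x)$ over $\omega\in\mathbb S^{d-1}$, with $H$ real and smooth. Cut $H$ off so that it is unchanged for $|t|\le A$ and vanishes for $|t|\ge A+1$. With $\psi=\partial_t^{k+1}H/k!$,
$$H(\omega,t)=\int\psi(\omega,b)\,\sigma_k(t-b)\,db .$$

For small $\eta>0$, let $J=\lceil\eta^{1-1/\beta}\rceil$. By [2], there are $\omega_1,\dots,\omega_J\in\mathbb S^{d-1}$, separated by $\gtrsim J^{-1/(d-1)}\gtrsim\eta$, whose equal-weight quadrature rule is exact up to a degree $\eqsim J^{1/(d-1)}$. For $d=2$, take equally spaced points.

Let $\Theta$ consist of the normalized vectors $(\omega_i,-l\eta)$ with $l\in\mathbb Z$ and $|l\eta|\le A+1$. Then $n\eqsim J/\eta\eqsim\eta^{-1/\beta}$ and $h_*\ge\tilde h/4\gtrsim\eta$. Set
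$$f^J=\frac1J\sum_iH(\omega_i,\omega_i\cdot x),\qquad f_n=\frac\eta J\sum_{i,l}\psi(\omega_i,l\eta)\,\sigma_k(\omega_i\cdot x-l\eta).$$
The function $H(\omega,\omega\cdot x)$ and its $x$-derivatives are smooth in $\omega$, uniformly for $|x|\le A$. Exactness of the quadrature therefore gives $\|f-f^J\|_{\mathcal H^s(\Omega)}\lesssim_{f,L}\eta^L$ for every $L$.

Put $\lambda_m=2\pi m/\eta$. Poisson summation in $l$ gives, for almost every $x$,
$$f_n-f^J=\frac1J\sum_i\sum_{m\ne0}e^{\mathrm i\lambda_m\omega_i\cdot x}a_{i,m}(\omega_i\cdot x),\qquad a_{i,m}(t)=\int_0^\infty\psi(\omega_i,t-y)\,y^ke^{-\mathrm i\lambda_my}\,dy,$$
where the sum over $m$ is symmetric. Integrating by parts $k+1$ times shows that $a_{i,m}$ and each of its derivatives are $O_f(|\lambda_m|^{-k-1})$ on $[-A,A]$.

Multiply by a cutoff in $\mathcal C_c^\infty(A\mathbb B)$ that equals $1$ on $\Omega$. The term with index $(i,m)$ then has Fourier transform
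$$O_{f,L}\big(|\lambda_m|^{-k-1}(1+|\xi-\lambda_m\omega_i|)^{-L}\big).$$
Every unit ball contains $O(1)$ of the points $\lambda_m\omega_i$, counted with multiplicity. The Cauchy–Schwarz inequality and the condition $s<k+\frac12$ give
$$\|f_n-f^J\|^2_{\mathcal H^s(\Omega)}\lesssim_f\frac1{J^2}\sum_i\sum_{m\ne0}|\lambda_m|^{2s-2k-2}\lesssim\frac{\eta^{2(k-s)+2}}J\eqsim\frac{\eta^{2(k-s)+1}}n .$$
Thus $E_s(f,\Theta)\lesssim_fn^{-1/2}\eta^{k-s+1/2}$. Comparing this with (4.2) for one fixed target shows that $h_*\eqsim\eta$, and the claim follows.

For $\beta=1$, take $J=1$ and $\omega_1=(1,0,\dots,0)$, and let $H$ be the cut-off profile of $f$. Then $f^J=f$ on $\Omega$, and the same estimate applies.

**Proof of item 2.** For small $\delta$, let $\eta=\delta^{(d+q)/(q+1)}$, so that $\delta^d\le\eta\le\delta$. Let $\Theta$ be the union of a maximal $\delta$-separated subset of $\mathbb S^d$ and the grid above with $J=1$. Then $n\eqsim\delta^{-d}$.

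We have $N_j(\delta)\lesssim\delta/\eta$ for all $j$, and $N_j(\delta)\lesssim1$ for all but $O(1/\eta)$ indices. Hence
$$\sum_jN_j(\delta)^q\lesssim n+\delta^q\eta^{-q-1}\lesssim n.$$
The modified version of (4.2) would give $E_0(x_1^{k+1},\Theta)\gtrsim\delta^{r_k}$. However, item 1 gives $E_0(x_1^{k+1},\Theta)\lesssim\eta^{k+1}=o(\delta^{r_k})$, because
$$\frac{d+q}{q+1}=1+\frac{d-1}{q+1}>1+\frac{d-1}{2k+2}=\frac{r_k}{k+1}.$$

**Proof of item 3.** The set
$$U_m=\{f\in\mathcal H^r(\Omega):e_n(f)<1/m\text{ for some }n\ge m\}$$
is open. By Baire's theorem, it suffices to show that its closure contains every smooth $f$.

Choose $s<s_1<\min\{r,k+\frac12\}$. By Theorem 4.2, there is $f_n\in L^k(\Theta_n)$ such that $f_n-f$ has an extension $v_n$ with $\|v_n\|_{\mathcal H^{s_1}(\mathbb R^d)}\lesssim_fn^{-(r_k-s_1)/d}$. Let $v_n'$ be the part of $v_n$ with frequencies $|\xi|\le Ln^{1/d}$, where $L\ge1$. Then
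$$\|v_n'\|_{\mathcal H^r}\lesssim_fL^{r-s_1}n^{-\frac{r_k-r}d},\qquad e_n(f+v_n')\le n^{\frac{r_k-s}d}\|v_n-v_n'\|_{\mathcal H^s}\lesssim_fL^{-(s_1-s)} .$$
For a fixed large $L$, the functions $f+v_n'$ with $n\ge m$ lie in $U_m$ and converge to $f$ in $\mathcal H^r(\Omega)$. ∎
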